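# Pareto-Optimal Regret for Unsupervised Sequential Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unsupervised sequential selection (USS), a learner decides in each round where to stop in a cascade of costly tests, and never sees the true label. Under weak dominance (WD), the best known problem dependent regret bound is that of Thompson Sampling. It needs a transitivity assumption, ignores side observations, and has no matching lower bound. We give an algorithm that needs no transitivity and compute its exact coefficient of $\ln T$. This coefficient is never larger than the Thompson Sampling coefficient and can be smaller by an arbitrary factor. When the optimal arm is unique, it cannot be improved: a consistent policy that does better on one instance does worse on another instance with identical feedback. We also determine all achievable exploration rates and prove that no instance-optimal policy exists in general. A second algorithm, with $O(K^2)$ work per round, improves both the leading term and the remainder of the earlier bound.

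## 1. Introduction

The cost of learning in a sequential decision problem depends on what the feedback reveals about the losses. For stochastic bandits, Lai and Robbins (1985) found the smallest coefficient of $\ln T$ in the regret of a consistent policy. Their theory was extended to structured problems (Graves and Lai, 1997; Combes et al., 2017; Dong and Ma, 2023), side observations (Wu et al., 2015), and globally observable partial monitoring (Komiyama et al., 2015). In all these models the distribution of the feedback determines the sub-optimality gaps.

This is no longer true when predictions must be judged without ground truth, as in medical screening or crowd-sourcing. Hanawal et al. (2017) modeled such problems by a cascade of tests with known costs, now called the USS problem. Under strong dominance (SD) they reduced it to bandits with side observations. Verma et al. (2019) analyzed the algorithm USS-UCB under the weaker WD property, and Verma et al. (2020b) added contexts.

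To our knowledge, the best problem dependent bound under WD is Theorem 1 of Verma, Hanawal and Hemachandra (2020a). In the notation introduced below, their Thompson Sampling algorithm USS-TS satisfies

$$
\mathfrak R_T\le(1+\epsilon)\,U(P)\ln T+O\Big(\frac{K-i^\star}{\epsilon^2}\Big),
\qquad
U(P)=\sum_{j>i^\star}\frac{\Delta_j}{d(p_{i^\star j},\,p_{i^\star j}+\xi_j)}.
\tag{1}
$$

That theorem assumes that the preferences induced by the posterior samples are transitive. The assumption is restrictive. If $c_2,c_3>0$ and $c_2+c_3<1$, independent Beta samples violate it with positive probability in every round. The thesis of Verma (2022) lists the use of side observations and a problem dependent lower bound as open questions.

We answer both questions. The general theory does not settle them, because USS feedback determines the optimal arm but not the gaps. The learner therefore never finds out what its exploration costs. Our contributions are as follows.

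- We determine exactly which exploration rates a consistent policy can have (Theorem 1 and Proposition 1). This gives a lower bound $L(P)\ln T$ on the regret.
- We give a simple algorithm, USS-Top, with regret at most $B(P)\ln T+O(\sqrt{\ln T\ln\ln T})$ on every WD instance (Theorem 2). The explicit constant $B(P)$ is at most $U(P)$ and has a bound free of $K$.
- Our main result (Theorem 3) concerns an algorithm, USS-Pareto, with $\mathfrak R_T/\ln T\to V(P)\le B(P)$ on every WD instance. No consistent policy can lower $V$ on one instance without raising it on another with the same feedback.
- In Section 5 we show that $U/V$ is unbounded already for two arms. For three arms, no policy comes within a universal factor of $L$ on all instances.

The optimality statements use a regularity condition that holds whenever the optimal arm is unique. The upper bounds need only WD.

We borrow several ideas. The lower bound uses the change of measure of Lai and Robbins (1985) and Graves and Lai (1997). USS-Top plays the most informative plausible arm, as Zhao and Chen (2019) do for one-sided feedback. It uses one of the two tests of Verma et al. (2019), with KL confidence bounds in the manner of Garivier and Cappé (2011). USS-Pareto follows the estimate, test and commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma (2023). Its tightened constraints resemble those of Komiyama et al. (2015), and it accumulates plans as in the tracking arguments of Garivier and Kaufmann (2016) and Degenne and Koolen (2019).

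## 2. Problem Setting

There are $K\ge2$ arms with known costs $c_j\ge0$. Write $C_j=c_1+\dots+c_j$ and $C_{jk}=C_k-C_j$. An instance $P$ is a law of $(Y,Y^1,\dots,Y^K)\in\{0,1\}^{K+1}$, where $Y$ is the hidden label and $Y^j$ is the output of arm $j$. In round $t$ an independent copy of this vector is drawn. The learner chooses $I_t\in[K]$ using its past observations and its own randomness, and then observes $Y_t^1,\dots,Y_t^{I_t}$.

The error rate of arm $j$ is $\gamma_j=\mathbb P\{Y^j\ne Y\}$. The optimal arm $i^\star$ is the largest minimizer of $\gamma_j+C_j$, and the gap of arm $j$ is $\Delta_j=\gamma_j+C_j-\gamma_{i^\star}-C_{i^\star}$. If $N_j(T)$ counts the plays of arm $j$ in the first $T$ rounds, the regret is

$$
\mathfrak R_T(P)=\sum_j\Delta_j\,\mathbb E N_j(T).
$$

The *feedback law* $\nu$ of $P$ is the law of $X=(Y^1,\dots,Y^K)$. The behavior of any policy depends on $P$ only through $\nu$. For a law $\mu$ on $\{0,1\}^K$, let $\mu_j$ be its marginal on the first $j$ coordinates and let $p_{jk}(\mu)=\mu\{x:x_j\ne x_k\}$. We abbreviate $p_{jk}(\nu)$ to $p_{jk}$.

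The norm $\|\cdot\|$ is the $\ell_1$ norm, and $d(p,q)$ is the KL divergence between Bernoulli laws. We set

$$
d^+(p,c)=\inf\{d(p,q):q\in[0,1],\ q\ge c\}.
$$

We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $0\cdot\infty=0$. A term of $U(P)$ with $C_{i^\star j}>1$ is read as zero. As in (1), constants in $O(\cdot)$ may depend on the instance and the costs.

## 3. Conditions for Learning the Optimal Arm

**Definition 1** (Hanawal et al., 2017; Verma et al., 2019). An instance satisfies SD if, almost surely, $Y^j=Y$ implies $Y^k=Y$ for all $k>j$. It satisfies WD if $\xi_j:=C_{i^\star j}-p_{i^\star j}>0$ for all $j>i^\star$. The set of WD instances is $\mathcal P_{\rm WD}$, and $\xi=\min_{j>i^\star}\xi_j$.

Under SD we have $\Delta_j=\xi_j$ for $j>i^\star$, so SD implies WD. A policy is *consistent* if $\mathfrak R_T(P)=o(T^a)$ for all $a>0$ and all $P\in\mathcal P_{\rm WD}$. Let $\mathcal P(\nu)$ be the set of WD instances with feedback law $\nu$.

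### 3.1 Optimal Arm and Hidden Gaps

The *cell* of arm $k$ is

$$
W_k=\{\mu:\ p_{jk}(\mu)\ge C_{jk}\ \ \forall j<k,\quad p_{kj}(\mu)<C_{kj}\ \ \forall j>k\}.
$$

The cells are disjoint. If $W_k$ is nonempty, its closure $\overline W_k$ is the polytope obtained by making all the inequalities weak.

Fix a law $\nu$ and an arm $i$. Vectors below are indexed by $j>i$, and are empty if $i=K$. For every arm $j$, put $A_j=\{x:x_j\ne x_i\}$ and $g_j=C_j-C_i+p_{ij}$. Let $\mathcal Q$ be the set of measures $u$ on $\{0,1\}^K$ with $0\le u\le\nu$ and $2u(A_j)\le g_j^+$ for all $j<i$. Define

$$
\mathcal G(\nu)=\big\{(g_j-2u(A_j))_{j>i}:u\in\mathcal Q\big\}.
$$

The choice $u=0$ gives the vector $g$. For $x\in\{0,1\}^K$, let $\Delta^x$ be the vector given by the largest $u\in\mathcal Q$ supported on $\{x\}$.

**Lemma 1.** *A law $\nu$ is the feedback law of a WD instance with $i^\star=i$ if and only if $\nu\in W_i$. In that case, setting $Y=Y^i$ gives such an instance, and $\mathcal G(\nu)$ is the set of gap vectors $\Delta=(\Delta_j)_{j>i}$ of the instances in $\mathcal P(\nu)$. These vectors satisfy*

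$$
0<C_{ij}-p_{ij}\le\Delta_j\le C_{ij}+p_{ij}.
\tag{2}
$$

*Proof.* Instances with feedback law $\nu$ correspond to measures $0\le u\le\nu$ through $u(x)=\mathbb P\{X=x,\,Y\ne x_i\}$. On $A_j$ exactly one of the arms $i,j$ errs, so $\gamma_j-\gamma_i=p_{ij}-2u(A_j)$. The total loss of arm $j$ therefore exceeds that of arm $i$ by $g_j-2u(A_j)$, where $0\le u(A_j)\le p_{ij}$.

For $j>i$, the inequality $p_{ij}<C_{ij}$ makes this excess positive and gives (2). Hence the instance is WD with $i^\star=i$ exactly when $p_{ij}<C_{ij}$ for all $j>i$ and $2u(A_j)\le g_j$ for all $j<i$. The latter conditions can be met if and only if $g_j\ge0$ for all $j<i$, and then $u=0$ meets them. ∎

**Lemma 2.** *The polytope $\mathcal G(\nu)$ lies in the affine hull of $g$ and the vectors $\Delta^x$. For fixed $i$, these vectors and the set $\mathcal G(\nu)$ are Lipschitz in $\nu$, the latter in Hausdorff distance.*

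*Proof.* The mass defining $\Delta^x$ is the minimum of $\nu(x)$ and the numbers $g_j^+/2$ with $j<i$ and $x\in A_j$. It is Lipschitz in $\nu$ and bounds $u(x)$ for every $u\in\mathcal Q$. So every $u\in\mathcal Q$ is a linear combination of these point masses, which proves the first claim.

Now let $u\in\mathcal Q$ and $\|\nu-\nu'\|=a$, and put $u'(x)=(u(x)-a)^+$. Then $u'\le\nu'$ and $2u'(A_j)\le(2u(A_j)-2a)^+\le g_j(\nu')^+$ for $j<i$. Thus $u'$ is feasible for $\nu'$ and lies within $2^Ka$ of $u$. ∎

### 3.2 Necessary Exploration

Let $\nu\in W_i$. Playing arm $i$ reveals $\nu_i$ at no regret, so only laws that share this marginal force the learner to explore.

**Definition 2.** An arm $k>i$ is a *rival* if some $\mu\in\overline W_k$ has $\mu_i=\nu_i$ and $p_{ik}(\mu)>C_{ik}$. Let $\mathcal K(\nu)$ be the set of rivals. The *alternatives* and the *exploration region* are

$$
\mathcal A(\nu)=\Big\{\mu\in\bigcup_{k\in\mathcal K(\nu)}\overline W_k:\ \mu_i=\nu_i,\ \nu\ll\mu\Big\},
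$$

$$
\mathcal E(\nu)=\Big\{\eta\in[0,\infty)^{K-i}:\ \sum_{j>i}\eta_j\,{\rm KL}(\nu_j\|\mu_j)\ge1\ \ \forall\mu\in\mathcal A(\nu)\Big\}.
$$

For $P\in\mathcal P(\nu)$ with gap vector $\Delta$, let $L(P)=\min_{\eta\in\mathcal E(\nu)}\langle\eta,\Delta\rangle$.

The region $\mathcal E(\nu)$ is closed and convex. To exhibit an explicit point in it, put $M_{K+1}=0$ and, for $k>i$,

$$
D_k=\max_{j<k}d^+(p_{jk},C_{jk}),\qquad M_k=\max_{l\ge k}\frac1{D_l},\qquad b_k=M_k-M_{k+1}.
$$

Let $B(P)=\langle b,\Delta\rangle$.

**Lemma 3.** *We have $b\in\mathcal E(\nu)$ and $B(P)\le U(P)$.*

*Proof.* Let $\mu\in\mathcal A(\nu)\cap\overline W_k$ with $k>i$. Data processing gives $D_k\le{\rm KL}(\nu_l\|\mu_l)<\infty$ for all $l\ge k$. Hence $\sum_l b_l\,{\rm KL}(\nu_l\|\mu_l)\ge M_kD_k\ge1$. The second claim follows from $b_k=(1/D_k-M_{k+1})^+\le1/d^+(p_{ik},C_{ik})$. ∎

**Definition 3.** A law $\nu\in W_i$ is *regular* if $g_j>0$ for all $j<i$, or if $C_{1K}<1/2$.

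Since $g_j=0$ forces $\Delta_j=0$, every WD instance with a unique minimizing arm has a regular feedback law.

**Theorem 1** (Lower Bound). *Let $\nu\in W_i$ be regular. For any consistent policy, every limit point of $(\mathbb EN_j(T)/\ln T)_{j>i}$ lies in $\mathcal E(\nu)$. Consequently $\liminf_T\mathfrak R_T(P)/\ln T\ge L(P)$ for all $P\in\mathcal P(\nu)$.*

*Proof.* Let $P_0$ be the instance with $X\sim\nu$ and $Y=Y^i$. Its arms of zero gap form the set $J=\{j\le i:g_j=0\}$. Fix a rival $k$ and $\mu\in\mathcal A(\nu)\cap\overline W_k$.

We first find $\mu^0\in W_k$ with $\mu^0_i=\nu_i$ and $p_{jk}(\mu^0)>C_{jk}$ for all $j\in J$. If $J=\{i\}$, start from a law witnessing that $k$ is a rival. If $C_{1K}<1/2$, start from $\nu_i$ extended by independent fair bits. In both cases replace the coordinates after $k$ by copies of coordinate $k$. The resulting law is in $W_k$, because $W_k\ne\emptyset$ implies $C_{kj}>0$ for $j>k$.

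For $\epsilon\in(0,1)$, the law $\mu^\epsilon=(1-\epsilon)\mu+\epsilon\mu^0$ lies in $W_k$. Let $P_1$ be the WD instance with $X\sim\mu^\epsilon$ and $Y=Y^k$. Every arm in $J$ has a positive gap under $P_1$. For the event $E=\{\sum_{j\in J}N_j(T)\ge T/2\}$, consistency and Markov's inequality give $\mathbb P_0(E^c)+\mathbb P_1(E)=o(T^{a-1})$ for all $a>0$. Since $\mu^\epsilon_i=\nu_i$, Fact 2 in Appendix A yields

$$
\sum_{j>i}\mathbb E_0N_j(T)\,{\rm KL}(\nu_j\|\mu_j^\epsilon)\ge(1-o(1))\ln T.
$$

Use ${\rm KL}(\nu_j\|\mu^\epsilon_j)\le{\rm KL}(\nu_j\|\mu_j)-\ln(1-\epsilon)$, pass to the limit point, and let $\epsilon\to0$. This proves the first claim. For the second, (2) shows that the rates are bounded along any subsequence on which $\mathfrak R_T/\ln T$ is bounded, so they have a limit point there. ∎

## 4. Algorithms for USS

### 4.1 Algorithm: USS-Top

By Lemma 1, $i^\star$ is the largest $k$ such that $p_{jk}\ge C_{jk}$ for all $j<k$. USS-Top keeps a score $S_k$ that measures the evidence against this condition, and plays the largest arm whose score is still small.

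> **USS-Top.** *Input:* a top arm $k_0$ and positive nondecreasing levels $(\beta_t)$.
>
> Set $S_k=0$ for all $k\le k_0$. In each round $t$:
>
> 1. Play $I_t=\max\{k\le k_0:S_k<\beta_t\}$.
> 2. For each $1<k\le I_t$, let $n$ be the number of rounds so far in which arm $k$ was observed, and let $\hat p_{jk}(n)$ be the disagreement frequencies in those rounds. Put $Z_k(n)=\max_{j<k}d^+(\hat p_{jk}(n),C_{jk})$ and update $S_k\leftarrow\max\{S_k,\ nZ_k(n)-2\ln(n+1)\}$.

An arm $k>i^\star$ is always compared directly with $i^\star$, which is why no transitivity is needed.

### 4.2 Algorithm: USS-Pareto

The minimizer defining $L(P)$ depends on gaps that the learner cannot estimate. We therefore choose a target that depends only on $\nu$. Let $F(\eta)=\langle\eta,g\rangle^2+\sum_x\langle\eta,\Delta^x\rangle^2$, and let $\eta^\star$ solve

$$
\min F(\eta)\quad\text{subject to}\quad\eta\in\mathcal E(\nu),\qquad\langle\eta-b,\Delta\rangle\le0\ \ \forall\Delta\in\mathcal G(\nu).
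\tag{3}
$$

The feasible set is convex, contains $b$, and is compact by (2). For $P\in\mathcal P(\nu)$ with gap vector $\Delta$, define

$$
V(P)=\langle\eta^\star,\Delta\rangle.
$$

The constraints give $L(P)\le V(P)\le B(P)$. The objective is chosen for the following property.

**Lemma 4.** *The value $V(P)$ does not depend on the choice of minimizer. If $\eta\in\mathcal E(\nu)$ satisfies $\langle\eta,\Delta\rangle\le\langle\eta^\star,\Delta\rangle$ for all $\Delta\in\mathcal G(\nu)$, then equality holds for all $\Delta\in\mathcal G(\nu)$.*

*Proof.* By strict convexity of the square, any two minimizers have the same inner products with $g$ and with each $\Delta^x$. By Lemma 2 they then have the same inner product with every point of $\mathcal G(\nu)$. A vector $\eta$ as in the statement is feasible for (3). It has $F(\eta)\le F(\eta^\star)$, since all the inner products are nonnegative. So it is also a minimizer. ∎

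The algorithm solves (3) with estimated data and a safety margin. For an arm $\ell$, a set $\mathcal K$ of larger arms and $\delta>0$, let $\mathcal E^\delta(\nu,\ell,\mathcal K)$ be the set of $\eta\in[\delta,1/\delta]^{K-\ell}$ such that

$$
\sum_{j>\ell}\eta_j\,{\rm KL}(\lambda^j\|\mu_j)\ge1+\delta
$$

for all $\mu\in\bigcup_{k\in\mathcal K}\overline W_k$ with $\|\mu_\ell-\nu_\ell\|\le\delta$, and all laws $\lambda^j$ on $\{0,1\}^j$ with $\|\lambda^j-\nu_j\|\le\delta$. A constraint with an infinite divergence holds automatically, so this set is compact and convex. The triangle inequality gives

$$
\mathcal E^{\delta+a}(\nu',\ell,\mathcal K)\subseteq\mathcal E^\delta(\nu,\ell,\mathcal K)\qquad\text{if }\|\nu-\nu'\|\le a.
\tag{4}
$$

> **USS-Pareto.** Keep one pilot sample, and one test sample for each arm, across phases. For phases $m=1,2,\dots$, with $\delta_m=m^{-1/8}$:
>
> 1. **Leader.** Play arm $K$ until the pilot sample has $\lceil\sqrt m\rceil$ observations. Let $\hat\nu$ be its empirical law. Let $\ell$ be the largest $k$ with $p_{jk}(\hat\nu)\ge C_{jk}-\delta_m$ for all $j<k$.
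> 2. **Rivals.** Play $\ell$ for $m^2$ rounds and let $\tilde\nu$ be the empirical law of these rounds. Let $\hat{\mathcal K}$ be the set of $k>\ell$ for which some $\mu\in\overline W_k$ has $\|\mu_\ell-\tilde\nu\|\le\delta_m$ and $p_{\ell k}(\mu)\ge C_{\ell k}+\sqrt{\delta_m}$.
> 3. **Plan.** Let $\hat F,\hat b,\hat{\mathcal G}$ be $F,b,\mathcal G$ computed from $(\hat\nu,\ell)$ in place of $(\nu,i)$. Let $\hat{\mathcal E}=\mathcal E^{3\delta_m}(\hat\nu,\ell,\hat{\mathcal K})$. Choose $\eta^m$ to minimize $\hat F$ over the $\eta\in\hat{\mathcal E}$ with $\langle\eta-\hat b,\Delta\rangle\le(\ln(m+1))^{-1/4}$ for all $\Delta\in\hat{\mathcal G}$. Take $\eta^m=0$ if there is no such $\eta$. Set $\eta^m_j=0$ for $j\le\ell$.
> 4. **Test.** Play each arm $j$ until its test sample has $n_j=\lceil\sum_{s\le m}\eta_j^s\rceil$ observations, and let $\lambda^j$ be its empirical law. The test passes if $\sum_{j>\ell}n_j{\rm KL}(\lambda^j\|\mu_j)\ge m+\sqrt m$ for every $\mu\in\bigcup_{k\in\hat{\mathcal K}}\overline W_k$ with $\|\mu_\ell-\tilde\nu\|\le\delta_m$. Terms with $n_j=0$ are omitted.
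> 5. **Exploit.** Run a fresh copy of USS-Top for $\lceil e^m\rceil$ rounds at the constant level $m+2\ln m$. Use $k_0=\ell$ if the test passed, and $k_0=K$ otherwise.

The choice of $\ell$ ensures $D_k(\hat\nu)>0$ for $k>\ell$, so $\hat b$ is well defined. Neither algorithm needs to know the horizon.

### 4.3 Analysis

Fix $P\in\mathcal P_{\rm WD}$ with feedback law $\nu$ and gap vector $\Delta$, and write $i=i^\star$. We abbreviate $\mathcal E^\delta(\nu,i,\mathcal K(\nu))$ to $\mathcal E^\delta$. Taking $\lambda^j=\nu_j$ shows that $\mathcal E^\delta\subseteq\mathcal E(\nu)$. The next four lemmas are proved in Appendix B.

**Lemma 5.** *USS-Top has the following properties.*

*(a) If $h\le k_0$ and $\Delta_h=0$, then $\mathbb P\{I_t<h\}\le Ke^{-\beta_t}$.*

*(b) For $k>i$ and large $\beta_T$, we have $\mathbb EN_k(T)=O(\beta_T)$. If also $k_0=K$, then $\mathbb EN_k(T)\le b_k\beta_T+O(\sqrt{\beta_T\ln\beta_T})$.*

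The next lemma shows that the safety margin costs nothing asymptotically. It allows $\nu$ to have zero entries, as it does under SD when $K\ge3$.

**Lemma 6.** *Let $\eta\in\mathcal E(\nu)$. For all small enough $\delta$, we have $\eta+(\ln(1/\delta))^{-1/2}\mathbf 1\in\mathcal E^\delta$.*

**Definition 4.** Phase $m$ is *accurate* if $\hat\nu\ll\nu$, $\|\hat\nu-\nu\|\le\delta_m$ and $\|\tilde\nu-\nu_\ell\|\le\delta_m$.

The first condition holds almost surely. By Fact 1, phase $m$ is inaccurate with probability $O(e^{-m^{1/4}/2})$.

**Lemma 7.** *The following hold in every accurate phase with $m$ large enough.*

*(a) $\ell=i$, $\hat{\mathcal K}=\mathcal K(\nu)$, and $\mathcal E^{4\delta_m}\subseteq\hat{\mathcal E}\subseteq\mathcal E^{2\delta_m}$.*

*(b) The program in Step 3 is feasible, and $\langle\eta^m,\Delta\rangle\to V(P)$ as $m\to\infty$, uniformly over accurate outcomes.*

Finally, only the planned plays contribute to the leading term.

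**Lemma 8.** *Replace the choice of $\eta^m$ in Step 3 by any rule that returns either $0$ or a point of $\hat{\mathcal E}$. Suppose it returns a point of $\hat{\mathcal E}$ in every accurate phase with $m$ large enough. Then $\mathbb EN_j(T)=O(1)$ for each $j<i$ with $\Delta_j>0$, and*

$$
\mathbb EN_j(T)=\sum_{m\le\ln T}\mathbb E\eta^m_j+O(\sqrt{\ln T})\qquad(j>i).
$$

We can now state the regret bounds.

**Theorem 2** (Explicit Bound). *For every $P\in\mathcal P_{\rm WD}$, USS-Top with $k_0=K$ and $\beta_t=\ln(t+2)+2\ln\ln(t+2)$ satisfies*

$$
\mathfrak R_T(P)\le B(P)\ln T+O\big(\sqrt{\ln T\,\ln\ln T}\big).
$$

*Proof.* Since $\sum_te^{-\beta_t}<\infty$, Lemma 5(a) with $h=i$ bounds the contribution of the arms below $i$ by a constant. Lemma 5(b) bounds the rest. ∎

For comparison, optimizing $\epsilon$ in (1) leaves a remainder of order $(\ln T)^{2/3}$.

**Theorem 3** (Pareto-Optimal Bound). *For every $P\in\mathcal P_{\rm WD}$, USS-Pareto satisfies*

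$$
\lim_{T\to\infty}\frac{\mathfrak R_T(P)}{\ln T}=V(P)\le B(P)\le U(P).
$$

*If the feedback law $\nu\in W_i$ is regular, the following also hold.*

*(a) Suppose a consistent policy has $\limsup_T\mathfrak R_T(P')/\ln T\le V(P')$ for all $P'\in\mathcal P(\nu)$. Then it has $\mathfrak R_T(P')/\ln T\to V(P')$ for all $P'\in\mathcal P(\nu)$.*

*(b) $V=L$ on at least one instance of $\mathcal P(\nu)$. If some consistent policy attains $L$ on all of $\mathcal P(\nu)$, or if $i\ge K-1$, then $V=L$ on all of $\mathcal P(\nu)$.*

*(c) If $i<K$, then $V\le\kappa^2L$ on $\mathcal P(\nu)$, where $\kappa=\max_{j>i}(C_{ij}+p_{ij})/(C_{ij}-p_{ij})$.*

*Proof.* We always have $\eta^m_j\le m^{1/8}$, and inaccurate phases have probability $O(e^{-m^{1/4}/2})$. Lemma 7(b) therefore gives $\sum_{j>i}\Delta_j\mathbb E\eta^m_j\to V(P)$. The limit now follows from Lemma 8 by averaging over $m\le\ln T$. The two inequalities follow from (3) and Lemma 3.

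(a) By (2), the exploration rates of such a policy are bounded. By Theorem 1, each of their limit points $\eta$ lies in $\mathcal E(\nu)$. By the hypothesis and Lemma 1, $\langle\eta,\Delta'\rangle\le\langle\eta^\star,\Delta'\rangle$ for all $\Delta'\in\mathcal G(\nu)$. Lemma 4 gives equality throughout. Hence $\liminf_T\mathfrak R_T(P')/\ln T\ge V(P')$ for every $P'\in\mathcal P(\nu)$.

(b) Lemma 4 implies

$$
\inf_{\eta\in\mathcal E(\nu)}\ \max_{\Delta'\in\mathcal G(\nu)}\langle\eta-\eta^\star,\Delta'\rangle=0.
$$

The function is affine in each argument, both sets are convex, and $\mathcal G(\nu)$ is compact. The minimax theorem (Sion, 1958) thus gives a $\Delta'\in\mathcal G(\nu)$ for which $\eta^\star$ minimizes $\langle\cdot,\Delta'\rangle$ over $\mathcal E(\nu)$. An instance $P'\in\mathcal P(\nu)$ with this gap vector has $V(P')=L(P')$.

A consistent policy attaining $L$ on all of $\mathcal P(\nu)$ meets the hypothesis of (a), so $V=L$ there. If $i=K-1$, then $\mathcal E(\nu)$ is a half-line and $\eta^\star$ is its endpoint. If $i=K$, then $V=L=0$.

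(c) By (2), any two vectors of $\mathcal G(\nu)$ agree coordinatewise up to the factor $\kappa$. With $P'$ from (b), we get $V(P)\le\kappa V(P')=\kappa L(P')\le\kappa^2L(P)$. ∎

**Corollary 1.** *Let $P\in\mathcal P_{\rm WD}$ with $i^\star<K$. Then $B(P)\le\max_j\Delta_j/(2\xi^2)$, and under SD, $B(P)\le1/\xi$. If $i^\star\le K-2$ and $C_{1K}<1$, then $B(P)<U(P)$.*

*Proof.* Pinsker's inequality gives $D_k\ge2\xi_k^2$, so $\sum_kb_k=M_{i+1}\le1/(2\xi^2)$. This proves the first bound.

If $b_k>0$, then $M_k=1/D_k$. Under SD this gives $\Delta_k=\xi_k\le(2M_k)^{-1/2}$, and hence

$$
B(P)\le\int_0^{M_{i+1}}\frac{dy}{\sqrt{2y}}=\sqrt{2M_{i+1}}\le\frac1\xi.
$$

If $C_{1K}<1$, every $D_k$ is finite. Then $M_K>0$ and $b_{K-1}<1/D_{K-1}$, so the inequality in Lemma 3 is strict. ∎

**Discussion on optimality of USS-Pareto.** Theorem 3 does not claim $V=L$ on every instance. The next result shows that this is not because the lower bound is loose.

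**Proposition 1.** *Let $\nu\in W_i$ and $\eta\in\mathcal E(\nu)$. Some consistent policy has $\mathbb EN_j(T)/\ln T\to\eta_j$ for all $j>i$ under $\nu$, and regret $(\langle\eta,\Delta\rangle+o(1))\ln T$ on each instance in $\mathcal P(\nu)$ with gap vector $\Delta$.*

*Proof.* Change Step 3 as follows. If $\ell=i$, return a point of $\hat{\mathcal E}$ nearest to $\eta$. Otherwise return any point of $\hat{\mathcal E}$. Return $0$ if $\hat{\mathcal E}$ is empty.

On every WD instance, Lemmas 3, 6 and 7(a) show that $\hat{\mathcal E}$ is nonempty in late accurate phases. Lemma 8 then gives regret $O((\ln T)^{9/8})$, so the policy is consistent. Under $\nu$, Lemmas 6 and 7(a) give $\eta^m\to\eta$ uniformly over accurate outcomes. Thus $\mathbb E\eta^m_j\to\eta_j$ for $j>i$, and Lemma 8 gives both claims. ∎

For regular $\nu$, the region $\mathcal E(\nu)$ is therefore exactly the set of achievable exploration rates, and each value $L(P)$ is attained by some consistent policy. Example 3 below shows that different instances in $\mathcal P(\nu)$ can require incompatible policies. So part (a) of Theorem 3 cannot be strengthened to instance optimality for any algorithm.

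## 5. Examples

**Example 1 (gain from the full feedback).** Let $K=2$ and $c_2=\frac12+s$ with $0<s<\frac12$. Let $Y=Y^2=0$ and let $Y^1$ be a fair bit. This instance satisfies SD, with $i^\star=1$ and $\Delta_2=s$. As $s\to0$,

$$
U(P)=B(P)=\frac{s}{d(\frac12,\frac12+s)}\sim\frac1{2s}.
$$

An alternative $\mu$ keeps $Y^1$ fair and has $\mu(1,0)+\mu(0,1)\ge\frac12+s$. Hence $\mu(1,0)\le\frac12$ and $\mu(0,0)\le\frac12-s$, which gives ${\rm KL}(\nu\|\mu)\ge-\frac12\ln(1-2s)\ge s$. By Theorem 3(b), $V(P)=L(P)\le1$.

No consistent policy that uses only disagreement indicators can achieve this, and USS-TS and USS-UCB use nothing else. Such a policy behaves here exactly as it does under the uniform feedback law. That law has an alternative at divergence $d(\frac12,\frac12+s)$, obtained by flipping $Y^1$ independently with probability $\frac12+s$ to get $Y^2$. By Theorem 1, the policy has regret at least $(U(P)-o(1))\ln T$ on $P$.

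**Example 2 (gain from earlier arms).** Let $K=3$, $c_2=\frac15$ and $c_3=\frac14+s$ with $0<s\le\frac1{10}$. Let $Y^2=Y$, and obtain $Y^1$ and $Y^3$ by flipping $Y$ independently with probability $\frac14$. Then WD holds, $i^\star=2$, $\Delta_3=\frac12+s$, and $U(P)\sim3/(16s^2)$.

However, $p_{13}=\frac38$ and $C_{13}\ge\frac9{20}$, so $D_3\ge2(3/40)^2$. Thus $V(P)\le B(P)<54$ for all these $s$. Even USS-Top improves on (1) by an unbounded factor.

**Example 3 (no policy is instance-optimal).** Let $K=3$, $c_2=\frac12+s^4$ and $c_3=\frac12-s^3$ with $0<s\le\frac12$. The uniform law $\nu$ on $\{0,1\}^3$ lies in $W_1$ and is regular. Let $P,P'\in\mathcal P(\nu)$ have $Y=Y^2$ and $Y=Y^1$, respectively. Their gap vectors are

$$
\Delta=(s^4,\ 1+s^4-s^3),\qquad\Delta'=(1+s^4,\ \tfrac32+s^4-s^3).
$$

By Pinsker's inequality, every $\mu\in\overline W_2$ has ${\rm KL}(\nu_2\|\mu_2)\ge2s^8$ and ${\rm KL}(\nu\|\mu)\ge2s^6$. Every $\mu\in\overline W_3$ has $p_{13}(\mu)\ge\frac78$, so ${\rm KL}(\nu\|\mu)\ge\frac14$. Hence $\mathcal E(\nu)$ contains $(\frac12s^{-8},4)$ and $(0,\frac12s^{-6})$, and

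$$
L(P)\le s^{-4},\qquad L(P')\le s^{-6}.
$$

Arm 2 is a rival, as the law with $Y^1$ fair and $Y^2=Y^3=1-Y^1$ shows. Consider the alternative under which $Y^1$, $Y^1\oplus Y^2$ and $Y^2\oplus Y^3$ are independent with means $\frac12$, $c_2$ and $c_3$. Since $d(\frac12,\frac12\pm a)\le4a^2$ for $0\le a\le\frac14$, every $\eta\in\mathcal E(\nu)$ satisfies

$$
4s^8\eta_2+8s^6\eta_3\ge1.
$$

Suppose a consistent policy has $\limsup_T\mathfrak R_T/\ln T\le\rho L$ on both $P$ and $P'$. A limit point $\eta$ of its rates then has $\eta_2\le\rho s^{-6}$ and $\eta_3\le\frac87\rho s^{-4}$. Theorem 1 gives $1\le14\rho s^2$. So $\rho\ge1/(14s^2)$, which is unbounded as $s\to0$.

## 6. Conclusion

We determined the achievable logarithmic exploration rates in USS for regular feedback laws, and gave an algorithm whose regret coefficient is Pareto-optimal on them. On every WD instance this coefficient is at most that of the Thompson Sampling bound, and no transitivity is assumed.

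The guarantee for USS-Pareto is asymptotic. In each of its $O(\ln T)$ phases it solves optimization problems involving laws on $\{0,1\}^K$. Whether Pareto optimality can be reached with computation polynomial in $K$, or by posterior sampling, remains open. Problem independent bounds are outside the scope of this paper.

## References

- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.
- R. Degenne and W. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. *ICLR*, 2023. arXiv:2206.02326.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
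- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35, 1997.
- M. Hanawal, C. Szepesvári and V. Saligrama. Unsupervised sequential sensor acquisition. *AISTATS*, 2017.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.
- J. Komiyama, J. Honda and H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NeurIPS*, 2015. arXiv:1509.09011.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
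- A. Verma. *Sequential Decision Problems with Weak Feedback*. PhD thesis. arXiv:2212.11603, 2022.
- A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sensor selection. *AISTATS*, 2019. arXiv:1901.04676.
- A. Verma, M. Hanawal and N. Hemachandra. Thompson sampling for unsupervised sequential selection. *ACML*, 2020a. arXiv:2009.07554.
- A. Verma, M. Hanawal, C. Szepesvári and V. Saligrama. Online algorithm for unsupervised sequential selection with contextual information. *NeurIPS*, 2020b. arXiv:2010.12353.
- Y. Wu, A. György and C. Szepesvári. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.
- H. Zhao and W. Chen. Stochastic one-sided full-information bandit. arXiv:1906.08656, 2019.

---

# Supplementary Material

## A. Auxiliary results

**Fact 1** (Concentration). Let $\hat\lambda$ be the empirical law of $n$ independent samples from a law $\lambda$ on at most $2^K$ points.

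- By Hoeffding's inequality and a union bound over subsets, $\mathbb P\{\|\hat\lambda-\lambda\|>a\}\le2^{2^K}e^{-na^2/2}$.
- The law $\hat\lambda$ takes at most $(n+1)^{2^K}$ values, and each value $\lambda'$ has probability at most $e^{-n{\rm KL}(\lambda'\|\lambda)}$ (Cover and Thomas, 2006, Section 11.1).
- For the mean $\hat p$ of $n$ independent Bernoulli($p$) samples and $y>0$, Chernoff's bound gives $\mathbb P\{n\,d^+(\hat p,p)\ge y\}\le e^{-y}$.

**Fact 2** (Change of measure; Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). For any policy, feedback laws $\nu,\mu$, and event $E$ determined by the first $T$ rounds,

$$
\mathbb P_\nu(E^c)+\mathbb P_\mu(E)\ge\tfrac12\exp\Big(-\sum_j\mathbb E_\nu N_j(T)\,{\rm KL}(\nu_j\|\mu_j)\Big).
$$

**Fact 3** (Hoffman, 1952). Fix $\nu$ and $i$. There are $H,\delta_0>0$ with the following property, for all $k$ and all $\delta\le\delta_0$. If $\mu\in\overline W_k$ and $\|\mu_i-\nu_i\|\le\delta$, then some $\mu'\in\overline W_k$ has $\mu'_i=\nu_i$ and $\|\mu'-\mu\|\le H\delta$.

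*Proof.* Hoffman's theorem bounds the distance from a point to a nonempty polyhedron by a constant times the point's violation of the defining constraints. Apply it to $\{\mu'\in\overline W_k:\mu'_i=\nu_i\}$. If this set is empty, compactness makes the claim vacuous for small $\delta$. ∎

**Fact 4.** If $D_k(\nu)=\infty$, then $D_k=\infty$ on a neighborhood of $\nu$. Otherwise there is $A>0$ such that, for all $\nu'\ll\nu$,

$$
|D_k(\nu')-D_k(\nu)|\le A\max_{j<k}|p_{jk}(\nu')-p_{jk}(\nu)|.
$$

*Proof.* We have $D_k=\infty$ exactly when some $j<k$ has $C_{jk}>1$, or $C_{jk}=1>p_{jk}$. This condition is open in $\nu$.

In the finite case, fix $j<k$. If $p_{jk}\in\{0,1\}$, then $\nu'\ll\nu$ gives $p_{jk}(\nu')=p_{jk}$. Otherwise $C_{jk}<1$, so $d^+(\cdot,C_{jk})$ is bounded on $[0,1]$ and Lipschitz near $p_{jk}$. In both cases the stated inequality holds for the $j$th term, and hence for the maximum. ∎

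## B. Remaining proofs from Section 4

### Proof of Lemma 5

For the analysis, continue the run after round $T$ by playing arm $K$ forever. Whether arm $k$ is observed in a round is decided before that round's outputs are drawn. So the successive observations of $(Y^1,\dots,Y^k)$ form an infinite independent sequence with law $\nu_k$. For $y>0$, define

$$
\tau_k(y)=\inf\{n\ge1:nZ_k(n)-2\ln(n+1)\ge y\}.
$$

Then $S_k<y$ exactly when arm $k$ has been observed fewer than $\tau_k(y)$ times.

(a) The case $h=1$ is trivial. For $j<h$ we have $p_{jh}\ge\gamma_j-\gamma_h\ge C_{jh}$, and so $d^+(\cdot,C_{jh})\le d^+(\cdot,p_{jh})$. Fact 1 gives

$$
\mathbb P\{I_t<h\}\le\mathbb P\{\tau_h(\beta_t)<\infty\}\le\sum_{j<h}\sum_{n\ge1}\frac{e^{-\beta_t}}{(n+1)^2}\le Ke^{-\beta_t}.
$$

(b) Put $\beta=\beta_T$ and, for $k>i$, let $\Gamma_k=\sup_{0<y\le\beta}|\tau_k(y)-y/D_k|$. We first show that

$$
\mathbb E\Gamma_k=O(\sqrt{\beta\ln\beta}).
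\tag{5}
$$

Suppose $D_k=\infty$, and take $j$ as in the proof of Fact 4. Then $Z_k(n)$ is infinite from the first observation if $C_{jk}>1$, and from the first agreement of arms $j$ and $k$ if $C_{jk}=1$. So $\mathbb E\Gamma_k=O(1)$.

Suppose $D_k<\infty$. Fact 4 and Hoeffding's inequality give

$$
\mathbb P\{|Z_k(n)-D_k|\ge z\}\le2Ke^{-2nz^2/A^2}.
$$

Hence, outside an event of probability at most $2K\beta^{-2}$, we have $|nZ_k(n)-nD_k|\le A\sqrt{2n\ln\beta}$ for all $n\le\beta^2$. When this holds and $\beta$ is large, the statistic defining $\tau_k$ is within $r=O(\sqrt{\beta\ln\beta})$ of $nD_k$ for all $n\le2\beta/D_k$. This gives $\Gamma_k\le r/D_k+1$.

On the exceptional event we use $\Gamma_k\le2\beta^2+(\tau_k(\beta)-\beta^2)^+$. The first term contributes $O(1)$ to the expectation. So does the second, because for $n\ge\lfloor\beta^2\rfloor$,

$$
\mathbb P\{\tau_k(\beta)>n\}\le\mathbb P\{Z_k(n)\le D_k/2\}\le2Ke^{-nD_k^2/(2A^2)}.
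$$

This proves (5).

Now let $t\le T$ be the last round in which arm $k$ is played, if there is one. By the end of that round, arm $k$ has been observed at most $\tau_k(\beta_t)$ times. Thus $N_k(T)\le\beta/D_k+\Gamma_k$, which gives the first claim.

If $k_0=K$, then in round $t$ every arm $l>k$ has $S_l\ge\beta_t$, so it has been observed at least $\tau_l(\beta_t)$ times. In each of those rounds arm $k$ was observed but not played. With an empty maximum read as zero,

$$
N_k(T)\le\tau_k(\beta_t)-\max_{l>k}\tau_l(\beta_t)\le\beta\Big(\frac1{D_k}-M_{k+1}\Big)^++\sum_{l\ge k}\Gamma_l=b_k\beta+\sum_{l\ge k}\Gamma_l.
$$

Take expectations and apply (5). ∎

### Proof of Lemma 6

Assume $i<K$, since otherwise there is nothing to prove. Write $\epsilon=(\ln(1/\delta))^{-1/2}$. For small $\delta$ we have $\eta_j+\epsilon\in[\delta,1/\delta]$. Suppose that some $\mu\in\overline W_k$, with $k\in\mathcal K(\nu)$, and some laws $\lambda^j$ are allowed in the definition of $\mathcal E^\delta$ and satisfy

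$$
\sum_{j>i}(\eta_j+\epsilon)\,{\rm KL}(\lambda^j\|\mu_j)<1+\delta.
\tag{6}
$$

All constants below are independent of $\mu$, the $\lambda^j$ and $\delta$. Write ${\rm Ent}$ for Shannon entropy.

From (6) we get ${\rm KL}(\lambda^K\|\mu)\le2/\epsilon$, and so

$$
\sum_x\lambda^K(x)\ln\frac1{\mu(x)}\le\frac2\epsilon+K\ln2.
$$

Every term is nonnegative, and $\lambda^K(x)\ge\nu(x)/2$ on the support of $\nu$. On that support we therefore have $\ln(1/\mu(x))=O(1/\epsilon)=o(\ln(1/\delta))$. For small $\delta$ it follows that $\mu_j\ge\sqrt\delta$ on the support of $\nu_j$, for every $j$.

Take $\mu'$ from Fact 3. On the support of $\nu_j$ we have $\mu'_j/\mu_j=1+O(\sqrt\delta)$. In particular $\nu\ll\mu'$, so $\mu'\in\mathcal A(\nu)$. Dropping nonnegative terms, and using $|{\rm Ent}(\lambda^j)-{\rm Ent}(\nu_j)|=O(\delta\ln(1/\delta))$, we obtain

$$
\begin{aligned}
{\rm KL}(\lambda^j\|\mu_j)&\ge\sum_{v:\nu_j(v)>0}\lambda^j(v)\ln\frac1{\mu_j(v)}-{\rm Ent}(\lambda^j)\\
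&\ge{\rm KL}(\nu_j\|\mu_j)-O(\delta\ln(1/\delta))\\
&\ge{\rm KL}(\nu_j\|\mu'_j)-O(\sqrt\delta).
\end{aligned}
$$

Let $a=1/(1+\max_j\eta_j)$, so that $\eta_j+\epsilon\ge(1+a\epsilon)\eta_j$. Since $\eta\in\mathcal E(\nu)$, the left side of (6) is at least $1+a\epsilon-O(\sqrt\delta)$. This exceeds $1+\delta$ for small $\delta$, a contradiction. ∎

### Proof of Lemma 7

(a) Arm $i$ meets the condition of Step 1, because $p_{ji}(\hat\nu)\ge p_{ji}-\delta_m\ge C_{ji}-\delta_m$ for $j<i$. An arm $k>i$ fails its comparison with $i$ once $2\delta_m<\xi_k$. So $\ell=i$.

If $k\in\mathcal K(\nu)$, a witness from Definition 2 meets the conditions of Step 2 for large $m$. Conversely, suppose $\mu$ witnesses $k\in\hat{\mathcal K}$. Then $\|\mu_i-\nu_i\|\le2\delta_m$, and Fact 3 gives $\mu'\in\overline W_k$ with $\mu'_i=\nu_i$ and

$$
p_{ik}(\mu')\ge C_{ik}+\sqrt{\delta_m}-2H\delta_m>C_{ik}.
$$

Hence $\hat{\mathcal K}=\mathcal K(\nu)$. The two inclusions now follow from (4).

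(b) By Lemma 2 and Fact 4, the estimates of $g$, $\Delta^x$, $\mathcal G(\nu)$ and $b$ are within $O(\delta_m)$ of their true values. By Lemma 6 and part (a), $\hat{\mathcal E}$ contains a point within $O((\ln m)^{-1/2})$ of $\eta^\star$. This point $\eta$ has $\langle\eta-\hat b,\Delta'\rangle\le O((\ln m)^{-1/2})$ for all $\Delta'\in\hat{\mathcal G}$. It is therefore feasible in Step 3 for large $m$, and $\hat F(\eta^m)\le F(\eta^\star)+o(1)$.

Take any sequence of accurate outcomes with $m\to\infty$. The plans $\eta^m$ are bounded, because $g_j>0$ for $j>i$. Each limit point lies in the closed set $\mathcal E(\nu)$, satisfies the other constraints of (3), and has objective at most $F(\eta^\star)$. So it solves (3), and by Lemma 4 its inner product with $\Delta$ is $V(P)$. The sequence was arbitrary, so the convergence is uniform. ∎

### Proof of Lemma 8

We may generate the pilot sample and the test sample of each arm in advance, as independent i.i.d. sequences. Steps 2 and 5 use fresh observations. Since $\eta^s_j\le s^{1/8}/3$, we have $n_j\le m^2$ in phase $m$. It suffices to consider large $m$, because any fixed number of phases lasts a bounded number of rounds.

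*The test usually passes.* Let $G_m$ be the event that both of the following hold:

- Every phase $s$ with $\sqrt m<s\le m$ is accurate.
- For each $j$ and each $n\ge\sqrt m$, the first $n$ test observations of arm $j$ have empirical law within $\delta_m$ of $\nu_j$.

Fact 1 and a union bound give

$$
\mathbb P(G_m^c)=O\big(m\,e^{-m^{1/8}/2}\big).
\tag{7}
$$

Let $m'\ge m-\sqrt m$ be the number of phases in $(\sqrt m,m]$. On $G_m$, Lemma 7(a) and (4) place the plan of each such phase in $\mathcal E^{2\delta_m}$. By convexity, the average $\bar\eta$ of these plans is also in $\mathcal E^{2\delta_m}$.

For $j>i$ we then have $n_j\ge m'\bar\eta_j\ge2m'\delta_m\ge\sqrt m$, so $\|\lambda^j-\nu_j\|\le\delta_m$. Moreover $\ell=i$ and $\hat{\mathcal K}=\mathcal K(\nu)$, and every law $\mu$ examined in Step 4 has $\|\mu_i-\nu_i\|\le2\delta_m$. Therefore

$$
\sum_{j>i}n_j{\rm KL}(\lambda^j\|\mu_j)\ge m'(1+2\delta_m)\ge m+\sqrt m.
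$$

Thus on $G_m$ the test passes, and Step 5 starts from $k_0=i$.

*A sub-optimal leader below $i$ is rarely accepted.* Suppose $\ell<i$ and $\Delta_\ell>0$. For large $m$,

$$
p_{\ell i}-C_{\ell i}\ge\Delta_\ell\ge\sqrt{\delta_m}.
$$

Except with probability $O(e^{-m^{7/4}/2})$, we have $\|\tilde\nu-\nu_\ell\|\le\delta_m$. In that case $i\in\hat{\mathcal K}$, and the true law $\nu$ is among those examined in Step 4. Passing the test then requires $\sum_jn_j{\rm KL}(\lambda^j\|\nu_j)\ge m+\sqrt m$.

For fixed sample sizes, each tuple of empirical laws with this property has probability at most $e^{-m-\sqrt m}$, by Fact 1 and independence. A union bound over all sample sizes and all tuples gives

$$
\mathbb P\{k_0<i,\ \Delta_{k_0}>0\}\le O(e^{-m^{7/4}/2})+(m^2+1)^{K(2^K+1)}e^{-m-\sqrt m}.
\tag{8}
$$

*Steps 2 and 5 have bounded cost.* We count the expected plays of arms with positive gap in phase $m$. Step 2 contributes at most $m^2\mathbb P(G_m^c)$. For Step 5, condition on its starting arm $k_0$.

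- If $\Delta_{k_0}=0$, Lemma 5(a) bounds the count by $\lceil e^m\rceil Ke^{-m}m^{-2}=O(m^{-2})$.
- If $k_0>i$, Lemma 5 bounds the count by $O(m)$. This case has probability at most $\mathbb P(G_m^c)$.
- In the remaining case the count is at most $\lceil e^m\rceil$, and the probability is bounded by (8).

By (7) and (8), all these contributions are summable in $m$.

*Steps 1 and 4.* Phase $m$ lasts between $e^m$ and $e^m+O(m^2)$ rounds. So, for large $T$, all phases up to $\lfloor\ln T\rfloor-1$ are complete by round $T$, and no phase after $\lceil\ln T\rceil$ has begun. By then Step 1 has used $O(\sqrt{\ln T})$ rounds, and Step 4 has played arm $j$

$$
\sum_{m\le\ln T}\eta^m_j+O\big((\ln T)^{1/8}\big)
$$

times. Taking expectations proves the claim for $j>i$.

For $j<i$, we have $\eta^m_j=0$ on $G_m$ and $\eta^m_j\le m^{1/8}$ always. By (7), $\sum_m\mathbb E\eta^m_j<\infty$. Step 1 never plays such an arm, so $\mathbb EN_j(T)=O(1)$ whenever $\Delta_j>0$. ∎
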